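\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\def\<{\langle}\def\>{\rangle}
\def\R{\mathbb R}\def\E{\mathbb E}\def\P{\mathbb P}
\def\eps{\varepsilon}\def\hR{\widehat R_n}\def\sT{{\sf T}}\def\normal{{\sf N}}
\def\KL{{\rm KL}}\def\supp{{\rm supp}}\def\sign{{\rm sign}}\def\tp{{\sf t}}
\def\btheta{{\bm\theta}}\def\hbtheta{\hat{\bm\theta}}\def\bbtheta{\bar{\bm\theta}}
\def\bpsi{{\bm\psi}}\def\bx{{\bm x}}\def\by{{\bm y}}\def\bz{{\bm z}}
\def\bu{{\bm u}}\def\bv{{\bm v}}\def\bw{{\bm w}}\def\bh{{\bm h}}
\def\be{{\bm e}}\def\bg{{\bm g}}\def\bq{{\bm q}}\def\bgam{{\bm\gamma}}
\def\bX{{\bm X}}\def\bZ{{\bm Z}}\def\bG{{\bm G}}\def\bO{{\bm O}}\def\bE{{\bm E}}
\def\cQ{\mathcal Q}\def\cT{\mathcal T}\def\cE{\mathcal E}\def\cF{\mathcal F}

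\title{The Landscape of Empirical Risk in Very High Dimension:\\ Exact Limit and Sharp Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse models are often fitted by minimizing a non-convex empirical risk with an $\ell_1$ penalty. Uniform convergence shows that this objective has a single stationary point once the sample is large enough. It does not describe the scale $n\asymp s\log d$, at which the empirical risk is no longer close to its mean. We determine the landscape at this scale, for Gaussian features, single-index responses and a general smooth loss.

We first find all the empirical distributions that the data can display along sparse directions. They are cut out by one relative entropy inequality for each subset of the directions. From this we derive the limit of the set of approximate stationary points, and a necessary and sufficient condition for the landscape to be trivial. We also compute the exponential growth rate of the number of non-degenerate local minima. This rate holds with high probability, and not only in expectation.

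For robust regression the answer can be made explicit. Under symmetric unimodal noise, there is no sparse spurious stationary point at any level of the penalty. Under gross contamination, the worst-case threshold for Tukey's loss has a closed form. It can exceed the classical noise level, and in between there can be more than $2^n$ local minima.
\end{abstract}

\section{Introduction}

Given observations $(y_1,\bx_1),\dots,(y_n,\bx_n)$ with $\bx_i\in\R^d$ and $d\gg n$, a standard way to estimate an $s$-sparse vector $\btheta_0$ is to search the ball $\|\btheta\|_2\le r$ for a stationary point of
\begin{equation}\label{eq:F}
F_n(\btheta)=\hR(\btheta)+\lambda\|\btheta\|_1,\qquad \hR(\btheta)=\frac1n\sum_{i=1}^n\ell(\<\bx_i,\btheta\>,y_i).
\end{equation}
Robustness leads to non-convex losses. In binary classification one takes $\ell(u,y)=(y-\phi(u))^2$ with a sigmoid $\phi$. In regression one takes $\ell(u,y)=\rho(u-y)$ with a bounded $\rho$, such as Tukey's bisquare.

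For both examples, Mei, Bai and Montanari \cite{MBM} proved that $F_n$ has a unique local minimum if $n\ge Cs\log^2d$, $\lambda\ge C\sqrt{(\log d)/n}$ and $s\lambda^2$ is small. Their method transfers properties of the population risk $R=\E\hR$ to $\hR$ by uniform convergence. In simulations of the dense classification problem they saw uniqueness set in abruptly, and they asked whether there is a sharp threshold \cite[Section 5.1]{MBM}. Uniform convergence cannot decide a question of this kind, since a threshold has to lie where $\hR$ stops being close to $R$.

This paper describes the landscape at that scale in the sparse regime. The scale is
\begin{equation}\label{eq:scale}
n=(1+o(1))\,\frac{2a^2L}{\lambda^2},\qquad L=\log(d\lambda^2),
\end{equation}
with $a>0$ fixed. If $\lambda\asymp s^{-1/2}$, it reads $n\asymp s\log(d/s)$. If $s\lambda^2\to0$, consistent estimation is possible, and \eqref{eq:scale} is the usual tuning $\lambda\sim a\sqrt{2\log(d/n)/n}$. Our results are as follows.
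\begin{description}
\item[An exact substitute for uniform convergence.] A sparse direction can be chosen in exponentially many ways, and this freedom can be spent on distorting the empirical distribution of the projected data. Theorem \ref{thm:proj} says exactly which distortions occur, and how often.
\item[Stationary points and the threshold.] The approximate stationary points of $F_n$, described by their errors and the distribution of their fitted values, converge to a deterministic set (Theorem \ref{thm:limit}). This gives a zero--one law for triviality of the landscape. It identifies the exact constant $a_*$ beyond which the landscape stays trivial (Theorem \ref{thm:threshold}).
\item[The number of local minima.] With high probability there are $e^{n\Sigma(a)+o(n)}$ non-degenerate local minima, whenever $\Sigma(a)>0$. The rate $\Sigma(a)$ is a supremum over the conditional law of one real random variable (Theorem \ref{thm:count}).
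\item[Applications.] For binary classification $a_*$ is finite, so the threshold is a constant multiple of $s\log(d/s)$ when $\lambda\sqrt s$ is a small constant. For robust regression with score $\psi=\rho'$ and well-behaved noise $\zeta$, we show that $a_*^2=\E\psi(\zeta)^2$. With Tukey's loss and a fraction $\alpha$ of gross outliers, the worst-case threshold is
\[
a^2=\max\big\{(1-\alpha)\,\E\psi(\zeta)^2,\ \alpha\|\psi\|_\infty^2\big\}.
\]
The second term leaves no trace in the population risk.
\end{description}

The results have three limitations. They are asymptotic and require isotropic Gaussian features. When the general criterion for triviality fails, we obtain spurious points with vanishing slope; we obtain exact local minima under the conditions of Theorem \ref{thm:count}. Finally, we decide triviality for each $a$ except one boundary value, but do not prove in general that it is monotone in $a$.

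\subsection{Notations}

Vectors and matrices are in boldface, and $\bX$ has rows $\bx_i$. On $\R^n$ we write $\<\bu,\bv\>_n=\<\bu,\bv\>/n$, with norm $\|\cdot\|_n$. For a random variable, $\|\cdot\|$ is the $L^2$ norm. The size of $T\subseteq[d]$ is measured by $\kappa(T)=|T|L/n$, so that $\lambda\sqrt{|T|}=(a+o(1))\sqrt{2\kappa(T)}$. On $\R^d$ we use
\[
\|\btheta\|_\star=\|\btheta\|_2+\lambda\|\btheta\|_1
\]
and its dual norm $\|\cdot\|_\circ$. Thus $\|\bq\|_\circ\le\eps$ exactly when $\bq=\bq'+\bq''$ with $\|\bq'\|_2\le\eps$ and $\|\bq''\|_\infty\le\eps\lambda$. Probability laws carry the L\'evy--Prokhorov metric, and $\KL$ is relative entropy. Limits are taken as $d\to\infty$, and `with high probability' means with probability tending to one.

\section{Related literature}

\noindent\emph{Stationary points of penalized estimators.} Loh and Wainwright \cite{LW} showed that restricted strong convexity makes every stationary point statistically accurate; see also \cite{EG}. Uniqueness was proved in \cite{Loh,MBM}. These are sufficient conditions, and their constants are not sharp. For the convex Lasso, Wainwright \cite{Wai} found the sharp threshold for support recovery by comparing $\lambda$ with the noise in the inactive coordinates. The condition $a>\tau_*$ below is of that kind.

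\smallskip
\noindent\emph{Proportional asymptotics.} For $n\asymp d$, the Kac--Rice formula gives the expected number of critical points or bounds on it \cite{MBB,AMS,MBB2}. Montanari and Saeed \cite{MS} deduce a sufficient condition for a weak form of trivialization, and conjecture the exact threshold. The global minimum is characterized in \cite{VDK} under a stability condition. An expectation does not show that spurious minima are present in a typical sample. Typical counts are known for pure spherical spin glasses \cite{Sub}, and spurious minima of certain nonsmooth risks are studied in \cite{WDJ}. We know of no published rigorous counterpart of Theorem \ref{thm:count} for a smooth non-convex loss. We include approximate stationary points in the notion of triviality, following the strongly Morse property of \cite{MBM} and the strong trivialization of Huang and Sellke \cite{HS}.

\smallskip
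\noindent\emph{Projections of Gaussian data.} The question of which distributions appear as projections of a point cloud goes back to \cite{DF}. Bickel, Kur and Nadler \cite{BKN} showed that sufficiently sparse projections all look Gaussian. Montanari and Zhou \cite{MZ} gave inner and outer bounds for dense projections when $n\asymp d$. Theorem \ref{thm:proj} treats the critical sparse case, and its two bounds coincide.

\smallskip
\noindent\emph{Second moment methods.} Gamarnik and Zadik \cite{GZ} used a conditional second moment for least squares with binary sparse coefficients. One entropy constraint for each subset of blocks also appears in the random energy model of Bolthausen and Kistler \cite{BK}. The transfer of properties from a planted model is an idea of \cite{AC}, and the use of concentration to amplify a second moment bound is due to Frieze \cite{Fri}.

\section{Limit theorems for the landscape}

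Let $S$ be a set of $s\ge4$ indices that contains the support of $\btheta_0$.

\begin{assumption}[Scaling]\label{ass:scale}
$\lambda\to0$, $L\to\infty$, $s\lambda^2$ is bounded, and \eqref{eq:scale} holds. The numbers $0<\|\btheta_0\|_2<r$ are fixed.
\end{assumption}

In particular $d/n\to\infty$, $\log(d/n)\sim L$ and $s=o(n)$. No rate of growth of $d/n$ is required.

\begin{assumption}[Data and loss]\label{ass:loss}
The pairs $(y_i,\bx_i)$ are i.i.d.\ with $\bx_i\sim\normal(0,{\rm I}_d)$. The response is drawn from a fixed kernel given $\<\bx_i,\btheta_0\>$, takes values in a closed subset of $\R$, and is integrable. The score $\psi=\partial_u\ell$ is bounded and continuous. Its derivative $\psi'=\partial_u\psi$ is bounded and Lipschitz in $u$, uniformly in $y$. Finally, $-u\psi(u,y)\le C(1+|y|)$.
\end{assumption}

Let $\bpsi(\btheta)=(\psi(\<\bx_i,\btheta\>,y_i))_{i\le n}$, so that $\nabla\hR(\btheta)=\bX^\sT\bpsi(\btheta)/n$.

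Only four directions inside $\R^S$ will matter at a time. A \emph{frame} is a linear isometry $\bO:\R^4\to\R^S$ whose first column is $\btheta_0/\|\btheta_0\|_2$. The vector $\bw_0=\bO^\sT\btheta_0$ and the law $\mu$ of $(y_i,\bO^\sT\bx_i)$ do not depend on $\bO$ or $d$.

\begin{assumption}[Population minimizer]\label{ass:pop}
There are a constant $c_0>0$ and a stationary point $\btheta_*\in\R^S$ of $R+\lambda\|\cdot\|_1$ with $\|\btheta_*\|_2\le r-c_0$ and $\nabla^2R(\btheta_*)\succeq c_0{\rm I}$. Moreover, consider the set of triples
\[
(\bO^\sT\btheta_*,\ \bO^\sT\btheta,\ \lambda\bO^\sT\bv),
\]
where $\btheta,\bv\in\R^S$, $\|\btheta\|_2\le r$, $\bv\in\partial\|\btheta\|_1$, and the range of the frame $\bO$ contains $\btheta_*,\btheta,\bv$. This set converges in Hausdorff distance to a compact set $\cQ\subset(\R^4)^3$.
\end{assumption}

The convergence always holds along a subsequence, and $\cQ$ does not depend on $a$. If $s\lambda^2\to0$ and $\|\btheta_*-\btheta_0\|_2\to0$, then $\cQ=\{(\bw_0,\bw,0):\|\bw\|_2\le r\}$. Assumptions \ref{ass:scale}--\ref{ass:pop} hold throughout this section.

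\subsection{Sparse projections}

Let $\nu$ be a law of $(Y,\bZ,G_1,\dots,G_m)$, with $\bZ\in\R^4$. For $A\subseteq[m]$ set
\[
H_\nu(A)=\KL\big({\rm Law}(Y,\bZ,\bG_A)\,\big\|\,\mu\otimes\normal(0,{\rm I}_A)\big).
\]
We call $\nu$ \emph{admissible} for $\kappa_1,\dots,\kappa_m\ge0$ if
\begin{equation}\label{eq:adm}
H_\nu(A)\le\sum_{j\in A}\kappa_j\qquad\text{for every }A\subseteq[m].
\end{equation}
The case $A=\emptyset$ says that $(Y,\bZ)\sim\mu$.

\begin{theorem}\label{thm:proj}
Fix $\kappa_1,\dots,\kappa_m>0$. Let $\bO$ range over frames, let $T_1,\dots,T_m\subseteq S^c$ range over disjoint sets with $|T_j|=\lfloor\kappa_jn/L\rfloor$, and let $\be_j$ range over unit vectors in $\R^{T_j}$. Consider the empirical law of
\begin{equation}\label{eq:emp}
\big(y_i,\ \bO^\sT\bx_i,\ \<\bx_i,\be_1\>,\dots,\<\bx_i,\be_m\>\big),\qquad i\le n.
\end{equation}
\begin{enumerate}
\item[$(a)$] The set of these laws converges in probability, in Hausdorff distance, to the set of admissible laws.
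\item[$(b)$] Let $\nu$ be admissible and $\delta>0$. For every small enough neighborhood of $\nu$, the number $N$ of tuples $(T_1,\dots,T_m)$ that produce a law in it satisfies, with high probability,
\[
\Big|\frac1n\log N-\sum_j\kappa_j+H_\nu([m])\Big|\le\delta.
\]
\end{enumerate}
\end{theorem}

As the $\kappa_j$ tend to zero, the admissible set shrinks to the population law and one recovers uniform convergence.

\subsection{Stationary points and the threshold}

\begin{definition}
A point with $\|\btheta\|_2\le r$ is \emph{$\eps$-stationary} if $\|\nabla\hR(\btheta)+\lambda\bv\|_\circ\le\eps$ for some $\bv\in\partial\|\btheta\|_1$. It is \emph{stationary} if this holds with $\eps=0$. Its \emph{type} $\tp(\btheta)$ consists of $\|\btheta-\btheta_0\|_2$, $\|\btheta-\btheta_*\|_2$, and the empirical law of $(y_i,\<\bx_i,\btheta_*\>,\<\bx_i,\btheta\>)$.
\end{definition}

An $\eps$-stationary point becomes stationary after the penalty weights are changed by factors in $[1-\eps,1+\eps]$ and a linear term of Euclidean norm at most $\eps$ is added. The ball only delimits the region under study: its boundary contributes no Lagrange multiplier.

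The limit is expressed through the following objects, which do not involve $n$ or $d$.

\begin{definition}
A \emph{profile} consists of a triple $(\bw_*,\bw,\bh)\in\cQ$, an integer $m\ge0$, nonnegative numbers $b$ and $(\sigma_j,\kappa_j)_{j\le m}$, and random variables $(Y,\bZ,\bG,\Psi)$. The law of $(Y,\bZ,\bG)$ must be admissible, and
\[
\|\bw\|_2^2+\sum_j\sigma_j^2\le r^2,\qquad|\Psi|\le\|\psi\|_\infty,\qquad\|\Psi\|\le a,\qquad b\,(a-\|\Psi\|)=0.
\]
Put $U=\<\bw,\bZ\>+\sum_j\sigma_jG_j-b\Psi$. The \emph{residual} of the profile is
\[
\Big(\|\Psi-\psi(U,Y)\|^2+\|\E[\Psi\bZ]+\bh\|_2^2+\sum_j\big(\E[\Psi G_j]+a\sqrt{2\kappa_j}\big)^2\Big)^{1/2}.
\]
Its \emph{type} consists of $(\|\bw-\bw_0\|_2^2+\sum\sigma_j^2)^{1/2}$, $(\|\bw-\bw_*\|_2^2+\sum\sigma_j^2)^{1/2}$, and the law of $(Y,\<\bw_*,\bZ\>,U)$. We write $\cT(a)$ for the set of limits of types of profiles whose residuals tend to zero.
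\end{definition}

Block $j$ stands for $\kappa_jn/L$ false coordinates of equal magnitude and total norm $\sigma_j$. The term $-b\Psi$ stands for a much larger number of tiny coordinates. They are negligible in Euclidean norm but they change the fitted values.

\begin{theorem}\label{thm:limit}
\begin{enumerate}
\item[$(a)$] For every $\delta>0$ there is $\eps>0$ such that, with high probability, every $\eps$-stationary point has type within $\delta$ of $\cT(a)$.
\item[$(b)$] For every $\tp\in\cT(a)$ and $\eps>0$, with high probability some $\eps$-stationary point has type within $\eps$ of $\tp$.
\end{enumerate}
\end{theorem}

Let $\tp_*$ be the limit of $\tp(\btheta_*)$, and let $\tau_*^2=\lim\E\,\psi(\<\bx_1,\btheta_*\>,y_1)^2$. We say that the landscape is \emph{trivial} if there are $\eps_0,C>0$ such that the following holds with high probability. The function $F_n$ has a strict local minimum $\hbtheta$ with $\|\hbtheta-\btheta_*\|_\star=o(1)$, and every $\eps$-stationary point with $0\le\eps\le\eps_0$ satisfies $\|\btheta-\hbtheta\|_\star\le C\eps$. In particular $\hbtheta$ is the only stationary point.

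\begin{theorem}\label{thm:threshold}
\begin{enumerate}
\item[$(a)$] If $a>\tau_*$ and $\cT(a)=\{\tp_*\}$, the landscape is trivial.
\item[$(b)$] If $a>\tau_*$ and $\cT(a)\ne\{\tp_*\}$, there is $c>0$ such that, for every $\eps>0$, with high probability some $\eps$-stationary point has $\|\btheta-\btheta_*\|_\star\ge c$.
\item[$(c)$] If $a<\tau_*$, there is $c>0$ such that, with high probability, no stationary point has $\|\btheta-\btheta_*\|_\star\le c$.
\end{enumerate}
\end{theorem}

Define
\begin{equation}\label{eq:astar}
a_*=\inf\big\{a_0\ge\tau_*:\ \cT(a)=\{\tp_*\}\text{ for all }a>a_0\big\}.
\end{equation}
The landscape is trivial for every $a>a_*$, and no smaller constant has this property. The corresponding sample size is $n_*=2a_*^2\lambda^{-2}\log(d\lambda^2)$.

\subsection{The number of local minima}

A local minimum $\btheta$ of $F_n$ is \emph{$\eta$-regular} if $\|\btheta\|_2\le r-\eta$, $\|\bpsi(\btheta)\|_n\le a-\eta$, and $\hR$ is $\eta$-strongly convex on the Euclidean ball of radius $\eta$ around $\btheta$ in $\R^{S\cup\supp\,\btheta}$. Every stationary point has $\|\bpsi(\btheta)\|_n\le a+o(1)$, so the second condition asks that this inequality be strict. Let $N_\eta$ be the number of $\eta$-regular local minima.

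For $(\bw_*,\bw,\bh)\in\cQ$, $\sigma\ge0$, and a law $\nu$ of $(Y,\bZ,G)$ with $(Y,\bZ)\sim\mu$, write $\Psi$ and $\Psi'$ for $\psi$ and $\psi'$ evaluated at $(\<\bw,\bZ\>+\sigma G,Y)$. Define
\begin{equation}\label{eq:Sigma}
\Sigma(a)=\sup\Big\{\frac{(\E[\Psi G])^2}{2a^2}-\KL\big(\nu\,\|\,\mu\otimes\normal(0,1)\big)\Big\},
\end{equation}
where the supremum is over choices of finite relative entropy that satisfy
\begin{gather}
\|\bw\|_2^2+\sigma^2<r^2,\qquad\E[\Psi\bZ]=-\bh,\qquad\E[\Psi G]\le0,\qquad\|\Psi\|<a,\label{eq:first}\\
\E\Psi'>0,\qquad\E\big[\Psi'\,(\bZ,G)(\bZ,G)^\sT\big]\succ0.\label{eq:second}
\end{gather}

\begin{theorem}\label{thm:count}
\begin{enumerate}
\item[$(a)$] If $\Sigma'>\max\{\Sigma(a),0\}$, then for every $\eta>0$ we have $N_\eta\le e^{n\Sigma'}$ with high probability.
\item[$(b)$] If $0<\Sigma'<\Sigma(a)$, then for some $\eta>0$, with high probability $F_n$ has at least $e^{n\Sigma'}$ strict $\eta$-regular local minima.
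\end{enumerate}
\end{theorem}

Formula \eqref{eq:Sigma} involves a single block. The reason is that unequal magnitudes among the false coordinates impose an additional stationarity equation, and this equation costs more entropy than the additional coordinates supply.

\section{Applications}

Assumption \ref{ass:scale} holds and the features are standard Gaussian throughout this section.

\subsection{Binary linear classification}

Let $y_i\in\{0,1\}$, $\P(y_i=1|\bx_i)=\phi(\<\bx_i,\btheta_0\>)$ and $\ell(u,y)=(y-\phi(u))^2$. Suppose that $\phi'>0$, that $\phi',\phi'',\phi'''$ and $u\phi'(u)$ are bounded, and that $\|\btheta_0\|_2\le r/3$. Then Assumption \ref{ass:loss} holds. It is shown in \cite[Appendix E.1]{MBM} that, for a constant $c>0$ independent of $d$,
\begin{equation}\label{eq:onepoint}
\<\nabla R(\btheta),\btheta-\btheta_0\>\ge c\|\btheta-\btheta_0\|_2^2\qquad\text{whenever }\|\btheta\|_2\le r.
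\end{equation}

\begin{theorem}\label{thm:class}
Suppose that Assumption \ref{ass:loss} and \eqref{eq:onepoint} hold. There is $\Lambda_0>0$ with the following property. If $\lambda\sqrt s\to\Lambda\le\Lambda_0$, then a point $\btheta_*$ as in Assumption \ref{ass:pop} exists, and $a_*<\infty$ along every sequence for which $\cQ$ exists.
\end{theorem}

For $\Lambda>0$ the threshold is therefore $n_*\sim(2a_*^2/\Lambda^2)\,s\log(d/s)$. The sufficient condition in \cite{MBM}, stated for bounded features, is $n\ge Cs\log^2d$.

\subsection{Robust regression: Unimodal noise}

Let $y_i=\<\bx_i,\btheta_0\>+\zeta_i$, with noise independent of the features, and let $\ell(u,y)=\rho(u-y)$. We now write $\psi=\rho'$. We assume $s\lambda^2\to0$ in this subsection and the next.

\begin{assumption}[Robust regression]\label{ass:rob}
The score $\psi$ is odd, bounded, nonnegative on $[0,\infty)$ and not identically zero, and $\psi'$ is bounded and Lipschitz. The noise has finite variance and an even density that is strictly decreasing on $(0,\infty)$.
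\end{assumption}

Then $\nabla R(\btheta_0)=0$ and $\nabla^2R(\btheta_0)=\E\psi'(\zeta)\,{\rm I}\succ0$. Assumptions \ref{ass:loss} and \ref{ass:pop} hold, with $\|\btheta_*-\btheta_0\|_\star\to0$ and $\tau_*=\|\psi(\zeta)\|$. Put $\ell_+=\sup\psi'$ and $\ell_-=-\inf\psi'\ge0$.

\begin{theorem}\label{thm:uni}
Under Assumption \ref{ass:rob} the following hold.
\begin{enumerate}
\item[$(a)$] For all $a,K,\delta>0$, with high probability every stationary point with at most $Kn/L$ nonzero entries has $\|\btheta-\btheta_0\|_2\le\delta$.
\item[$(b)$] If $\|\zeta\|/\|\psi(\zeta)\|\le1/\ell_++1/\ell_-$, then $a_*=\|\psi(\zeta)\|$.
\end{enumerate}
\end{theorem}

Tukey's score is $\psi(t)=t(1-t^2/t_0^2)_+^2$, with $\ell_+=1$ and $\ell_-=4/5$. For $t_0=4.685$ and standard Gaussian noise, $\E\psi(\zeta)^2\approx0.604$, and the condition in $(b)$ reads $1.29\le2.25$. In this case the landscape is trivial as soon as the penalty exceeds the noise level.

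\subsection{Robust regression: Gross outliers}

Let $\psi$ be Tukey's score, and let $\zeta\sim P_0$ satisfy Assumption \ref{ass:rob} and the condition in Theorem \ref{thm:uni}.$(b)$. Fix $\alpha\in(0,1)$. The noise now has law $(1-\alpha)P_0+\alpha P_1$. We call $P_1$ an \emph{$M$-contamination} if it is symmetric, integrable and supported outside $[-M,M]$. For $M>t_0$ the outliers have zero score at $\btheta_0$, so $\tau_*^2=(1-\alpha)\E\psi(\zeta)^2$.

\begin{theorem}\label{thm:out}
\begin{enumerate}
\item[$(a)$] If $a^2>\max\{(1-\alpha)\E\psi(\zeta)^2,\ \alpha\|\psi\|_\infty^2\}$, there is $M$ such that the landscape is trivial for every $M$-contamination.
\item[$(b)$] If $a^2<\alpha\|\psi\|_\infty^2$, then for every $M$ there is an $M$-contamination for which, with high probability, $F_n$ has more than $2^n$ strict local minima in the ball.
\end{enumerate}
\end{theorem}

Together with Theorem \ref{thm:threshold}.$(c)$, this shows that the maximum in $(a)$ is the exact worst-case threshold. In the numerical example above $\|\psi\|_\infty^2\approx1.80$, so the second term dominates when $\alpha$ exceeds about $0.25$. A penalty just above the noise level can then leave exponentially many local minima, although $n/(sL)\to\infty$.

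\appendix

\section{Some useful tools}

We use Sanov's theorem and the Donsker--Varadhan inequality from \cite{DZ}. Gaussian isoperimetry and the inequalities of Hoeffding, Bernstein and Pinsker can be found in \cite{BLM}.

\subsection{Two bounds for Gaussian matrices}

Let $\bgam\sim\normal(0,{\rm I}_d)$, and let $\bar\bgam$ be $\bgam$ with its entries clipped at $\pm\sqrt{2L}$. Then
\begin{equation}\label{eq:clip}
\E\|\bgam-\bar\bgam\|_2^2\le de^{-L}=\lambda^{-2}=o(n).
\end{equation}
Since $\log(d/n)\sim L$, the $n$-th largest of the $|\gamma_j|$ is $(1+o(1))\sqrt{2L}$ with high probability. By \eqref{eq:clip}, so is the average of the $n$ largest.

\begin{lemma}\label{lem:gauss}
With high probability the following hold, with uniform $o(1)$ terms.
\begin{enumerate}
\item[$(a)$] $\|\bX\bq\|_n\le(1+o(1))(\|\bq\|_2+\lambda\|\bq\|_1/a)$ for all $\bq$. Hence $\|\bX^\sT\bu/n\|_\circ\le C\|\bu\|_n$ for all $\bu$.
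\item[$(b)$] For each $\bu\in\R^n$ there is $\bq$ with $\lambda\|\bq\|_1\le1$, $\|\bq\|_2=o(1)$ and $\<\bu,\bX\bq\>_n\ge(1-o(1))\|\bu\|_n/a$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $K$ be compact, with $\varrho=\max_K\|\bq\|_2$ and $w(K)=\E\max_K\<\bgam,\bq\>$. By \cite{Gor}, the maximum and the minimum of $\max_K\<\bu,\bX\bq\>$ over unit vectors $\bu$ have expectations in $[w(K)-\varrho\sqrt n,\,w(K)+\varrho\sqrt n]$. Both are $\varrho$-Lipschitz functions of $\bX$.

For $(a)$ take $K=\{\|\bq\|_2\le1,\ \lambda\|\bq\|_1\le t\}$. By \eqref{eq:clip}, $w(K)\le(t\sqrt{2L}+1)/\lambda$, and $\sqrt{2L}/\lambda\sim\sqrt n/a$. Allow a deviation $\eta(1+t)\sqrt n$, take a union bound over $t\in\eta\mathbb N$, and let $\eta\to0$ slowly. For $(b)$ take $K=\{\lambda\|\bq\|_1\le1,\ \lambda\|\bq\|_\infty\le1/n\}$. Here $\varrho=1/(\lambda\sqrt n)\to0$ and $w(K)\sim\sqrt n/a$.
\end{proof}

\subsection{A first moment bound}

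\begin{lemma}\label{lem:first}
Fix $m\ge0$, $\kappa>0$, a closed set $\cF$ of laws, and $H<\inf_{\nu\in\cF}H_\nu([m])$. Count the sets $T\subseteq S^c$ with $\kappa(T)\le\kappa$ for which some frame and some orthonormal $\be_1,\dots,\be_m\in\R^T$ give a law \eqref{eq:emp} in $\cF$. With high probability the count is at most $e^{n(\kappa-H)}$.
\end{lemma}
\begin{proof}
There are $e^{\kappa n+o(n)}$ sets $T$. Relative entropy has compact level sets, so its infimum over a small closed neighborhood $\cF'$ of $\cF$ still exceeds $H$. For each $T$, the tuples $(\bO,\be_1,\dots,\be_m)$ have an $\eta$-net of size $(C/\eta)^{4s+m|T|}=e^{o(n)}$. By Lemma \ref{lem:gauss}.$(a)$, if $\eta$ is small and some tuple gives a law in $\cF$, then a tuple in the net gives a law in $\cF'$. For a fixed tuple, the vectors \eqref{eq:emp} are i.i.d.\ with law $\mu\otimes\normal(0,{\rm I}_m)$. Apply Sanov's theorem and Markov's inequality.
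\end{proof}

\noindent{\bf Good sequences.} By a diagonal argument there are events $\Omega_d$, of probability tending to one, with three properties. Lemma \ref{lem:gauss} holds on them. The averages $n^{-1}\sum|y_i|$ are bounded. Each instance of Lemma \ref{lem:first}, with rational $\kappa,H$ and with $\cF$ the closure of a ball from a countable base, holds on $\Omega_d$ for all large $d$. We call a sequence of data sets in $\Omega_d$ \emph{good}.

Along a good sequence, the laws \eqref{eq:emp} for orthonormal vectors in $\R^T$ are tight when $\kappa(T)$ is bounded. By lower semicontinuity, each limit $\nu$ satisfies
\begin{equation}\label{eq:ent}
H_\nu([m])\le\limsup\kappa(T).
\end{equation}
We pass to subsequences without comment. The projections have bounded empirical second moments, so their products with bounded continuous functions converge in mean. If a set is too small to carry the orthonormal vectors that we need, we add a bounded number of unused indices to it.

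\subsection{Approximate stationary points}

\begin{lemma}\label{lem:near}
Along a good sequence, let $\btheta$ be $o(1)$-stationary and let $\bpsi=\bpsi(\btheta)$. Then $\lambda\|\btheta\|_1=O(1)$ and $\|\bpsi\|_n\le a+o(1)$. For any $T\subseteq[d]$, with $b=\lambda\|\btheta_T\|_1/a^2$,
\begin{equation}\label{eq:tail}
\|\bX\btheta_T+b\bpsi\|_n^2+b^2(a^2-\|\bpsi\|_n^2)\le2ab\|\btheta_T\|_2+\|\btheta_T\|_2^2+o(1).
\end{equation}
\end{lemma}
\begin{proof}
Testing stationarity against $\btheta$ gives $\lambda\|\btheta\|_1\le-\<\bX\btheta,\bpsi\>_n+o(1)\|\btheta\|_\star$. The first term is bounded above by Assumption \ref{ass:loss}. Testing against the vector of Lemma \ref{lem:gauss}.$(b)$ gives $\|\bpsi\|_n/a\le1+o(1)$. Testing against $\btheta_T$ gives $\<\bX\btheta_T,\bpsi\>_n=-a^2b+o(1)$. Now expand the square in \eqref{eq:tail} and use $\|\bX\btheta_T\|_n\le\|\btheta_T\|_2+ab+o(1)$.
\end{proof}

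\section{Proof of Theorem \ref{thm:proj}: Sparse projections}

\subsection{Planting an admissible law}

Fix a frame $\bO$ and a law $\nu$ that is admissible for $\kappa_1,\dots,\kappa_m\ge0$, with $m\ge1$. Let $k_j=\max\{1,\lfloor\kappa_jn/L\rfloor\}$ and $k=\sum k_j=o(n)$. Choose $k$ disjoint \emph{pools} in $S^c$, each with $D=\lfloor(d-s)/k\rfloor$ indices, and assign $k_j$ of them to block $j$. Note that $\log D\ge L-O(1)$.

A \emph{selection} $T$ picks one index from each pool. It defines sets $T_j$, vectors $\be_j={\bf 1}_{T_j}/\sqrt{k_j}$, and the matrix $\bE=[\bO,\be_1,\dots,\be_m]$. Under the \emph{planted law} $\P_T$, the triples $(y_i,\bz_i,\bg_i)$ are i.i.d.\ from $\nu$, and
\begin{equation}\label{eq:plant}
\bx_i=\bE(\bz_i,\bg_i)+({\rm I}-\bE\bE^\sT)\tilde\bx_i,
\end{equation}
where the $\tilde\bx_i$ are independent standard Gaussian vectors.

\begin{proposition}\label{prop:plant}
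Let $\cE_T$ be events with $\min_T\P_T(\cE_T)\to1$. Under the original law of the data, with high probability there are at least $\exp\{n(\sum_j\kappa_j-H_\nu([m]))-o(n)\}$ selections $T$, and in particular at least one, such that $(\by,\bX')\in\cE_T$ for some $\bX'$ with $\|\bX-\bX'\|_F=o(\sqrt n)$. The $o(\sqrt n)$ term is uniform in $T$.
\end{proposition}
\begin{proof}
Fix $\delta>0$ and write $\xi=(Y,\bZ)$, $\xi_i=(y_i,\bO^\sT\bx_i)$.

\smallskip\noindent{\bf Step 1.} \emph{Reduce to a bounded density.}
Let $f$ be the density of $\nu$ with respect to $\mu\otimes\normal(0,{\rm I}_m)$. Its conditional mean given $\xi$ is one. Set $f'=(1-1/M)\min\{f,M\}+c(\xi)$, where $c(\xi)\in[1/M,1]$ restores this conditional mean. Let $\nu'$ be the corresponding law.

As $M\to\infty$ we have $f'\to f$ in $L^1$, with $f'\le f+1$, and the same holds for all marginal densities. Also $\E_\nu\|\bG\|_2^2<\infty$, since the relative entropy is finite. By dominated convergence we can fix $M$ with two properties. First, $|H_{\nu'}(A)-H_\nu(A)|\le\delta$ for all $A$. Second, the maximal coupling of $\nu$ and $\nu'$ given $\xi$ has $\E\|\bG-\bG'\|_2^2<\delta$.

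Let $\cE'_T$ be the set of data within Frobenius distance $\sqrt{\delta n}$ of $\cE_T$, with the same $\by$. If $\P'_T$ is the law planted with $\nu'$, then $\P'_T(\cE_T')\to1$. The density of $\P'_T$ with respect to the original law is
\[
\Gamma_T=\prod_{i\le n}f'\big(\xi_i,\<\bx_i,\be_1\>,\dots,\<\bx_i,\be_m\>\big).
\]

\smallskip\noindent{\bf Step 2.} \emph{Bound the entropy of part of a selection.}
For a set $I$ of pools, let $\Gamma_{T,I}$ be the conditional expectation of $\Gamma_T$, under the original law, given the $\xi_i$ and the columns that $T$ picks in $I$. Under $\P'_T$, $\log\Gamma_{T,I}$ is a sum of $n$ i.i.d.\ terms bounded by $\log(M+1)$ in absolute value. Their mean $h(I)$ is a relative entropy with respect to a product measure. By the chain rule, and because conditioning increases relative entropy with respect to a fixed law, $h(I\cup\{p\})-h(I)$ is nondecreasing in $I\not\ni p$.

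By symmetry $h(I)$ depends only on the numbers $i_j$ of pools of block $j$ in $I$. It is therefore convex in each $i_j$ separately, and lies below the multilinear interpolation of its values at the corners $i_j\in\{0,k_j\}$. These values are the $H_{\nu'}(A)$. By \eqref{eq:adm},
\[
h(I)\le\sum_j\frac{i_j}{k_j}\kappa_j+\delta\le\frac{|I|\log D}{n}+\delta+o(1).
\]
Let $\mathcal A_T$ be the event that $\log\Gamma_{T,I}\le n(h(I)+\delta)$ for all $I$. There are $2^k=e^{o(n)}$ sets $I$, so Hoeffding's inequality gives $\P'_T(\mathcal A_T)\to1$.

\smallskip\noindent{\bf Step 3.} \emph{Second moment.}
Condition on the $\xi_i$ and put $N=\sum_T\Gamma_T{\bf 1}(\mathcal A_T\cap\cE'_T)$. With high probability over the $\xi_i$, the conditional mean of $N$ is at least $D^k/2$. If $T$ and $T'$ agree exactly on the pools in $I$, integrating out the other columns of $T'$ gives
\[
\E\big[\Gamma_T{\bf 1}(\mathcal A_T)\Gamma_{T'}\big]=\E\big[\Gamma_T{\bf 1}(\mathcal A_T)\Gamma_{T,I}\big]\le D^{|I|}e^{3\delta n}.
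\]
There are at most $D^{2k-|I|}$ such pairs. Hence $\E N^2\le2^kD^{2k}e^{3\delta n}$. By the Paley--Zygmund inequality, $N\ge D^k/4$ with probability at least $e^{-4\delta n}$. Each term of $N$ is at most $e^{n(H_\nu([m])+2\delta)}$. On that event, $\cE'_T$ therefore holds for at least $\exp\{n(\sum\kappa_j-H_\nu([m])-3\delta)\}$ selections.

\smallskip\noindent{\bf Step 4.} \emph{Conclusion.}
Given the $\xi_i$, the matrix $\bX({\rm I}-\bO\bO^\sT)$ is standard Gaussian on its subspace. By isoperimetry, with high probability it lies within $4\sqrt{\delta n}$ of any given set of probability at least $e^{-4\delta n}$. This proves the claim with distance $5\sqrt{\delta n}$. Let $\delta\to0$ slowly.
\end{proof}

\subsection{Proof of the theorem}

By \eqref{eq:ent}, applied to each $A\subseteq[m]$, every limit of the laws \eqref{eq:emp} along a good sequence is admissible. Lemma \ref{lem:first} gives the upper bound in $(b)$, since a set $T$ can be split into $m$ blocks in $m^{|T|}=e^{o(n)}$ ways.

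For the lower bound, apply Proposition \ref{prop:plant} to the event that the law \eqref{eq:emp} is close to $\nu$. A perturbation of $\bX$ of norm $o(\sqrt n)$ moves this law by $o(1)$. The admissible set is compact, so applying the lower bound to a finite net of it completes the proof of $(a)$.\qed

\section{Proof of Theorem \ref{thm:limit}: Approximate stationary points}

\subsection{Proof of Theorem \ref{thm:limit}.$(a)$}

If the claim fails, there is a good sequence with $o(1)$-stationary points $\btheta$ whose types stay away from $\cT(a)$. By Lemmas \ref{lem:gauss} and \ref{lem:near} we may assume that $\tp(\btheta)\to\tp$ and $\|\bpsi(\btheta)\|_n\to\tau\le a$. We show that $\tp\in\cT(a)$.

Let $\bv$ be the subgradient at $\btheta$, and choose a frame whose range contains $\btheta_*,\btheta_S,\bv_S$. The resulting triple converges to some $(\bw_*,\bw,\bh)\in\cQ$. Fix $\eta\in(0,1)$ and split $S^c$ as follows:
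\begin{itemize}
\item $T_0$ contains the indices with $|\theta_l|\le\eta\lambda$;
\item $T_1$ contains those with $|\theta_l|>\lambda/\eta$;
\item $T_2,\dots,T_m$ partition the others so that the magnitudes within a set differ by a factor of at most $1+\eta$.
\end{itemize}
Here $m$ depends only on $\eta$, and empty blocks are dropped. Since $\lambda\|\btheta\|_1\le C$,
\[
\|\btheta_{T_0}\|_2^2\le C\eta,\qquad\lambda^2|T_1|\le r^2\eta^2,\qquad\lambda^2\sum_{j\ge2}|T_j|\le C/\eta.
\]

For $j\ge1$ put $\be_j=\btheta_{T_j}/\|\btheta_{T_j}\|_2$, $\sigma_j=\lim\|\btheta_{T_j}\|_2$ and $\kappa_j=\lim\kappa(T_j)$. Let $(Y,\bZ,\bG,\Psi)$ be the joint limit of \eqref{eq:emp} and the entries of $\bpsi(\btheta)$. The law of $(Y,\bZ,\bG)$ is admissible by \eqref{eq:ent}. Stationarity gives $\E[\Psi\bZ]=-\bh$ and $\E[\Psi G_j]=-\lim\lambda\|\be_j\|_1$. For $j\ge2$ we have $(1-\eta)\sqrt{|T_j|}\le\|\be_j\|_1\le\sqrt{|T_j|}$. Therefore
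\[
\sum_{j\ge1}\big(\E[\Psi G_j]+a\sqrt{2\kappa_j}\big)^2\le r^2\eta^2+C\eta.
\]

Set $b=\lim\lambda\|\btheta_{T_0}\|_1/a^2$ if $\tau=a$, and $b=0$ otherwise. In both cases \eqref{eq:tail} shows that $\limsup\|\bX\btheta_{T_0}+b\bpsi(\btheta)\|_n$ tends to zero with $\eta$. So $U$ approximates the limit of the fitted values in $L^2$. As $\eta\to0$, the residual of this profile tends to zero and its type tends to $\tp$.\qed

\subsection{Proof of Theorem \ref{thm:limit}.$(b)$}\label{app:exist}

Take a profile with residual at most $\eta$. It suffices to find, with high probability, a $C\eta$-stationary point whose type converges to that of the profile, with $C$ independent of the profile. Choose $\bO,\btheta_S,\bv_S$ whose triple converges to $(\bw_*,\bw,\bh)$.

We first work under $\P_T$, or under the original law if $m=0$. Draw $\Psi_i$ jointly with $(y_i,\bz_i,\bg_i)$ according to the profile, and let $\bm\Psi=(\Psi_i)$. On $T_j$ set $\btheta=\sigma_j\be_j$ and $\bv={\bf 1}$. Let $J=S\cup T_1\cup\dots\cup T_m$. By \eqref{eq:plant},
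\begin{equation}\label{eq:grad}
\frac1n\bX^\sT\bm\Psi=\bE\,\frac1n\sum_i\Psi_i(\bz_i,\bg_i)+\frac{\|\bm\Psi\|_n}{\sqrt n}({\rm I}-\bE\bE^\sT)\bgam,
\end{equation}
where $\bgam$ is standard Gaussian. On $J$, the second term has Euclidean norm $o(1)$ because $|J|=o(n)$. By the law of large numbers, the first term is within $\eta+o(1)$ of $-\lambda\bv_J$.

Outside $J$ set $v_l=-(\|\Psi\|/a)\,\bar\gamma_l/\sqrt{2L}$ and $\theta_l=0$. If $b>0$, so that $\|\Psi\|=a$, modify this choice on the set $T_0$ of the $n$ indices outside $J$ with largest $|\gamma_l|$. There set
\[
v_l=-\sign(\gamma_l),\qquad\theta_l=\frac{a^2b}{\lambda n}\,v_l.
\]
By \eqref{eq:clip} and the remarks after it, in both cases $\|\bX^\sT\bm\Psi/n+\lambda\bv\|_\circ\le\eta+o(1)$.

When $b>0$ we have $\|\btheta_{T_0}\|_2=o(1)$ and $\<\bm\Psi,\bX\btheta_{T_0}\>_n\to-a^2b$. The part of $\bX_{T_0}$ orthogonal to $\bm\Psi$ is Gaussian and independent of $\bgam$. Hence $\|\bX\btheta_{T_0}+b\bm\Psi\|_n=o(1)$. It follows in both cases that $\tp(\btheta)$ converges to the type of the profile, and that $\|\bpsi(\btheta)-\bm\Psi\|_n\le\eta+o(1)$.

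Let $\cE_T$ be the event that there exist $\btheta$, $\bv\in\partial\|\btheta\|_1$ and $\bm\Psi$ with these properties, with $\|\btheta\|_2\le r+o(1)$ and $\|\bm\Psi\|_\infty\le\|\psi\|_\infty$. The properties survive a perturbation of $\bX$ of norm $o(\sqrt n)$. By Proposition \ref{prop:plant} they hold with high probability for the original data. Multiply $\btheta$ by $1-o(1)$ to bring it into the ball. Finally, Lemma \ref{lem:gauss}.$(a)$ lets us replace $\bm\Psi$ by $\bpsi(\btheta)$ at a cost $C\eta$ in $\|\cdot\|_\circ$.\qed

\section{Proofs of Theorems \ref{thm:threshold} and \ref{thm:count}}

\subsection{Two local lemmas}

Let $\bbtheta$ be supported on $J\supseteq S$, with $\kappa(J)=O(1)$ and $\limsup\|\bbtheta\|_2<r$. We call $\bbtheta$ a \emph{seed} if there are constants $\beta,c,\varrho,\kappa_0\in(0,1)$ such that:
\begin{enumerate}
\item[(S1)] $\|\nabla\hR(\bbtheta)+\lambda\bar\bv\|_\circ=o(1)$ for some $\bar\bv\in\partial\|\bbtheta\|_1$ with $|\bar v_l|\le1-\beta$ outside $J$.
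\item[(S2)] $n^{-1}\sum_i\psi'(u_i,y_i)\<\bx_i,\bq\>^2\ge c\|\bq\|_2^2$ whenever $\|\bu-\bX\bbtheta\|_n\le\varrho$ and $\kappa(\supp\,\bq\setminus J)\le2\kappa_0$.
\end{enumerate}
Put $\Delta(\btheta)=\|\btheta-\bbtheta\|_2+\|\bpsi(\btheta)-\bpsi(\bbtheta)\|_n$.

\begin{lemma}\label{lem:trap}
Suppose that Lemma \ref{lem:gauss}.$(a)$ holds and that $\bbtheta$ is a seed. Then $F_n$ has a strict local minimum $\hbtheta$ with $\|\hbtheta-\bbtheta\|_\star=o(1)$ and $\kappa(\supp\,\hbtheta\setminus J)=o(1)$. There are $\varrho_1,\eps_1,C>0$ such that every $\eps$-stationary point with $\eps\le\eps_1$ and $\Delta(\btheta)\le\varrho_1$ has $\|\btheta-\hbtheta\|_\star\le C\eps$. The radius $\varrho_1$ depends only on $\varrho$, $\kappa_0$, an upper bound on $\kappa(J)$ and a lower bound on $a\beta$.
\end{lemma}
\begin{proof}
Let $B\subseteq J^c$ have $\kappa(B)\le\kappa_0$, and let $\bq\in\R^B$ have entries $\pm|B|^{-1/2}$. Then $\|\bX\bq\|_n\le3$, and (S1) gives
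\[
|\<\nabla\hR(\btheta),\bq\>|\le(1-\beta)\lambda\sqrt{|B|}+3\Delta(\btheta)+o(1).
\]
If $|\partial_l\hR(\btheta)|\ge\lambda$ for all $l\in B$, it follows that
\begin{equation}\label{eq:few}
a\beta\sqrt{2\kappa(B)}\le3\Delta(\btheta)+o(1).
\end{equation}
If instead $\btheta$ is $\eps$-stationary and $B\subseteq\supp\,\btheta$, then \eqref{eq:few} holds with $C\eps$ added on the right.

Let $\mathcal K$ be the compact set where $\|\btheta-\bbtheta\|_2\le\varrho_1$ and $\kappa(\supp\,\btheta\setminus J)\le\kappa_0$. For small $\varrho_1$, (S2) and Lemma \ref{lem:gauss}.$(a)$ show that $\hR$ is $c$-strongly convex along each segment with endpoints in $\mathcal K$. The norms $\|\cdot\|_\star$ and $\|\cdot\|_2$ are comparable on differences of points of $\mathcal K$.

Let $\hbtheta$ minimize $F_n$ over $\mathcal K$. Strong convexity and (S1) give $\|\hbtheta-\bbtheta\|_\star=o(1)$, and so $\Delta(\hbtheta)=o(1)$. By \eqref{eq:few}, the set $B=\{l\notin J:|\partial_l\hR(\hbtheta)|\ge\lambda\}$ has $\kappa(B)=o(1)$. It contains $\supp\,\hbtheta\setminus J$. Hence any single coordinate of $\hbtheta$ can be varied slightly within $\mathcal K$, and $\hbtheta$ is stationary. The Hessian is positive definite on $J\cup B$, and $|\partial_l\hR(\hbtheta)|<\lambda$ elsewhere. So $\hbtheta$ is a strict local minimum.

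For small $\varrho_1$ and $\eps_1$, the second form of \eqref{eq:few} places every point $\btheta$ of the statement in $\mathcal K$. Strong convexity then gives $c\|\btheta-\hbtheta\|_2^2\le\eps\|\btheta-\hbtheta\|_\star$, which proves the error bound.
\end{proof}

\begin{lemma}\label{lem:seed}
Let $(\bw_*,\bw,\bh)$, $\sigma$ and $\nu$ satisfy \eqref{eq:first} and \eqref{eq:second}, and suppose that $\nu$ is admissible for $\kappa_1=(\E[\Psi G])^2/(2a^2)$. Under $\P_T$, the point $\bbtheta=\btheta_S+\sigma\be_1$ of Section \ref{app:exist} is a seed with high probability. It remains a seed for any matrix within $o(\sqrt n)$ that satisfies Lemma \ref{lem:gauss}.$(a)$. If $a>\tau_*$, then $\btheta_*$ is a seed with high probability under the original law.
\end{lemma}
\begin{proof}
Condition (S1) follows from \eqref{eq:grad} with $\bm\Psi=\bpsi(\bbtheta)$, for any $\beta<1-\|\Psi\|/a$.

For (S2), the unit vectors $\bq$ lie in a union of $e^{2\kappa_0n+o(n)}$ coordinate subspaces of dimension $o(n)$. Each subspace contains the range of $\bE$. Write $\bq=\bE{\bm p}+\bq^\perp$ with $\bE^\sT\bq^\perp=0$, so that $\<\bx_i,\bq\>=\<(\bz_i,g_i),{\b p}\>+\<\tilde\bx_i,\bq^\perp\>$. The numbers $\psi_i'=\psi'(\<\bx_i,\bbtheta\>,y_i)$ are independent of the $\tilde\bx_i$. Bernstein's inequality and a union bound over $1/4$-nets give, uniformly in $\bq$,
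\[
\frac1n\sum_i\psi_i'\<\bx_i,\bq\>^2\ge\E\big[\Psi'\<(\bZ,G),{\bm p}\>^2\big]+\|\bq^\perp\|_2^2\,\E\Psi'-C\sqrt{\kappa_0}.
\]
A further union bound over sets $I\subseteq[n]$ with $|I|\le\varrho n$ gives $n^{-1}\sum_{i\in I}\<\bx_i,\bq\>^2\le C\kappa_0+\omega(\varrho)$. Here $\omega(\varrho)\to0$ as $\varrho\to0$, because $(\bZ,G)$ is square integrable.

If $\|\bu-\bX\bbtheta\|_n\le\varrho$, at most $\varrho n$ entries of this difference exceed $\sqrt\varrho$ in absolute value. Replacing $\psi_i'$ by $\psi'(u_i,y_i)$ therefore changes the quadratic form by at most $C(\sqrt\varrho+\kappa_0+\omega(\varrho))$. By \eqref{eq:second}, (S2) holds for small $\kappa_0$ and $\varrho$.

A perturbation of norm $o(\sqrt n)$ changes $\bX\bq$ and $\bX\bbtheta$ by $o(1)$ in $\|\cdot\|_n$. It changes $\nabla\hR(\bbtheta)$ by $o(1)$ in $\|\cdot\|_\circ$. So both conditions persist, with $c$ and $\varrho$ halved.

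For $\btheta_*$ use the same argument with no planted block. By Gaussian integration by parts, $\lambda\bv=-\nabla R(\btheta_*)$ lies in the span of $\btheta_0$ and $\btheta_*$. The required positivity is $\nabla^2R(\btheta_*)\succeq c_0{\rm I}$. In this case $c,\varrho,\kappa_0$ depend only on $c_0$ and $\psi$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:threshold}}

For $(a)$, Theorem \ref{thm:limit}.$(a)$ shows that for small $\eps$ all $\eps$-stationary points have type close to $\tp_*$. They therefore satisfy $\Delta(\btheta)\le\varrho_1$ with $\bbtheta=\btheta_*$. Apply Lemmas \ref{lem:seed} and \ref{lem:trap}.

By Lemma \ref{lem:gauss}.$(a)$, the maps $\btheta\mapsto\tp(\btheta)$ and $\btheta\mapsto\bpsi(\btheta)$ are continuous for $\|\cdot\|_\star$, uniformly in $d$. So $(b)$ follows from Theorem \ref{thm:limit}.$(b)$, applied to a type other than $\tp_*$. Such a type exists because $\tp_*\in\cT(a)$ when $a>\tau_*$. Part $(c)$ follows from the bound $\|\bpsi(\btheta)\|_n\le a+o(1)$ in Lemma \ref{lem:near}.\qed

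\subsection{Proof of Theorem \ref{thm:count}}

\noindent{\bf Step 1.} \emph{Lower bound.}
Take a feasible choice in \eqref{eq:Sigma} with value $\Sigma''>\Sigma'$. Its law is admissible for $\kappa_1=(\E[\Psi G])^2/(2a^2)$. We have $\sigma>0$. Otherwise $\Psi$ would be a function of $(Y,\bZ)$, and then
\[
H_\nu(\{1\})\ge\tfrac12\big\|\E[G|Y,\bZ]\big\|^2\ge\kappa_1,
\]
which contradicts $\Sigma''>0$.

By Proposition \ref{prop:plant} and Lemma \ref{lem:seed}, at least $e^{n\Sigma''-o(n)}$ selections give seeds, with uniform constants. By Lemma \ref{lem:trap} each seed has a strict local minimum within $o(1)$. By (S2) and \eqref{eq:first}, these minima are $\eta$-regular for a fixed $\eta$. Two selections that give the same minimum differ in $o(k)$ pools, because $\sigma>0$. So each minimum is counted at most $2^kD^{o(k)}=e^{o(n)}$ times. This proves $(b)$.

\smallskip\noindent{\bf Step 2.} \emph{Extract a limit of regular minima.}
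Suppose that $N_\eta>e^{n\Sigma'}$ along a good sequence, with $\Sigma'>0$. For a regular minimum $\btheta$, let $T=\supp\,\btheta\setminus S$ and $\be=\sign(\btheta_T)/\sqrt{|T|}$. Testing stationarity against $\be$ gives
\[
a\sqrt{2\kappa(T)}\le(1+o(1))(a-\eta)\big(1+\sqrt{2\kappa(T)}\big),
\]
so $\kappa(T)$ is bounded. Regular minima with the same $T$ are $\eta$-separated in $\R^{S\cup T}$. There are thus $e^{o(n)}$ of them for each $T$.

Choose a frame whose range contains $\btheta_*,\btheta_S,\bv_S$. Write $\btheta_T=\sigma\be_1$ and $\be=\cos\varphi\,\be_1+\sin\varphi\,\be_2$, with $\be_1,\be_2\in\R^T$ orthonormal and $\varphi\in[0,\pi/2]$. Record the law \eqref{eq:emp}, the triple attached to the frame, and the numbers $\kappa(T),\sigma,\varphi$. These records lie in a compact set. By the pigeonhole principle there is a limit record $(\nu,\bw_*,\bw,\bh,\kappa,\sigma,\varphi)$, every neighborhood of which is reached by $e^{n\Sigma'-o(n)}$ sets $T$ along a subsequence. Lemma \ref{lem:first} gives
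\[
\Sigma'\le\kappa-H_\nu(\{1,2\}).
\]

\smallskip\noindent{\bf Step 3.} \emph{Remove the second direction.}
In the limit $\Psi=\psi(U,Y)$ with $U=\<\bw,\bZ\>+\sigma G_1$, and $\|\Psi\|\le a-\eta$. Stationarity gives $\E[\Psi\bZ]=-\bh$ and
\[
\E[\Psi G_1]=-a\sqrt{2\kappa}\cos\varphi,\qquad\E[\Psi G_2]=-a\sqrt{2\kappa}\sin\varphi.
\]
Since $\Psi$ is a function of $(Y,\bZ,G_1)$, the chain rule and the Cauchy--Schwarz inequality give
\[
H_\nu(\{1,2\})-H_\nu(\{1\})\ge\tfrac12\big\|\E[G_2|Y,\bZ,G_1]\big\|^2\ge\kappa\sin^2\varphi.
\]
Hence
\[
\Sigma'\le\kappa\cos^2\varphi-H_\nu(\{1\})=\frac{(\E[\Psi G_1])^2}{2a^2}-H_\nu(\{1\}),
\]
and the law of $(Y,\bZ,G_1)$ satisfies \eqref{eq:first}.

\smallskip\noindent{\bf Step 4.} \emph{Check the curvature conditions.}
Let $V$ be the limit of the projections along unit vectors in $\R^{S\cup T}$. Strong convexity passes to the limit in the form
\begin{equation}\label{eq:mono}
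\E\big[V\,(\psi(U+tV,Y)-\psi(U,Y))\big]\ge\eta t,\qquad0<t\le\eta.
\end{equation}
Taking unit combinations of $(\bZ,G_1)$ and letting $t\to0$ gives the second condition in \eqref{eq:second}.

For the first, note that $\kappa>0$, so $|T|\to\infty$. Take $p$ orthonormal vectors in $\R^T$ that are orthogonal to $\be_1$. By \eqref{eq:ent} and the chain rule, one of their limits has conditional relative entropy at most $\kappa/p$ with respect to $\normal(0,1)$, given $(Y,\bZ,G_1)$. Its second moment is bounded independently of $p$. Letting $p\to\infty$ and using Pinsker's inequality, we obtain \eqref{eq:mono} for an independent standard Gaussian $V$. So $\E\Psi'\ge\eta$. We conclude that $\Sigma'\le\Sigma(a)$, which proves $(a)$.\qed

\section{Proof of Theorem \ref{thm:class}: Binary linear classification}

Condition \eqref{eq:onepoint} gives $\nabla R(\btheta_0)=0$ and $\nabla^2R(\btheta_0)\succeq c\,{\rm I}$. The Hessian of $R$ is Lipschitz, uniformly in $d$. So $R$ is $(c/2)$-strongly convex on a fixed ball around $\btheta_0$. The minimizer $\btheta_*$ of $R+\lambda\|\cdot\|_1$ on this ball is unique. It is therefore invariant under sign changes outside $S$, and so lies in $\R^S$. It is within $C\lambda\sqrt s$ of $\btheta_0$, and hence is an interior point if $\Lambda_0$ is small.

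Let $a$ be large, and let $\btheta$ be $o(1)$-stationary along a good sequence. For $T\subseteq\supp\,\btheta\setminus S$, testing against $\sign(\btheta_T)/\sqrt{|T|}$ gives
\[
a\sqrt{2\kappa(T)}\le(\|\psi\|_\infty+o(1))\big(1+\sqrt{2\kappa(T)}\big).
\]
So $\kappa(\supp\,\btheta\setminus S)\le C/a^2$. By \eqref{eq:ent}, Pinsker's inequality and the bound on second moments,
\[
\limsup|\<\nabla\hR(\btheta)-\nabla R(\btheta),\btheta-\btheta_0\>|\le\omega(a),
\]
where $\omega(a)\to0$ as $a\to\infty$. Stationarity gives $\<\nabla\hR(\btheta),\btheta-\btheta_0\>\le\Lambda\|\btheta-\btheta_0\|_2+o(1)$. With \eqref{eq:onepoint}, we obtain $\limsup\|\btheta-\btheta_*\|_2\le C(\Lambda+\sqrt{\omega(a)})$. By Lemma \ref{lem:gauss}.$(a)$, the same bound holds for $\Delta(\btheta)$.

The radius $\varrho_1$ for the seed $\btheta_*$ is uniform over small $\Lambda$ and large $a$. Lemma \ref{lem:trap} thus gives $\tp(\btheta)\to\tp_*$; here we include in $\Omega_d$ the event that $\btheta_*$ is a seed. By Theorem \ref{thm:limit}.$(b)$, $\cT(a)=\{\tp_*\}$ for all large $a$.\qed

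\section{Proofs for robust regression}

The noise is symmetric, and we change its sign for convenience. The argument of $\psi$ for observation $i$ is then $\zeta_i+\<\bx_i,\btheta-\btheta_0\>$.

\subsection{Proof of Theorem \ref{thm:uni}: Unimodal noise}

Let $\btheta$ be $o(1)$-stationary along a good sequence. Order its nonzero coordinates outside $S$ by decreasing magnitude. Let $T_j$ consist of the first $2^j\lceil n/L\rceil$ of them, or of all of them if there are fewer. Put $B_0=T_0$ and $B_j=T_j\setminus T_{j-1}$. Along a diagonal subsequence, define
\[
B=\lim\frac{\lambda\|\btheta_{S^c}\|_1}{a^2},\qquad\beta_j=\lim\frac{\lambda\|\btheta_{B_j}\|_1}{a^2},\qquad b_j=B-\sum_{i\le j}\beta_i,\qquad\sigma_j=\lim\|\btheta_{S\cup T_j}-\btheta_0\|_2.
\]
Then $b_j\downarrow b\ge0$ and $\sigma_j\uparrow\sigma=\lim\|\btheta-\btheta_0\|_2$. Let $\zeta,\Psi,V_j,E_j$ be the joint limits of the empirical laws of the noise and of the vectors
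\[
\bpsi(\btheta),\qquad\bX(\btheta_{S\cup T_j}-\btheta_0),\qquad\bX\btheta_{S^c\setminus T_j}+b_j\bpsi(\btheta).
\]
We have $\Psi=\psi(W)$, where $W=\zeta+V_j-b_j\Psi+E_j$ for every $j$. By \eqref{eq:tail}, $\|E_j\|\to0$ and $b(a-\|\Psi\|)=0$.

\smallskip\noindent{\bf Step 1.} \emph{Improve the bound on $E_j$.}
Let $T\subseteq\supp\,\btheta\setminus S$ have $\kappa(T)\to\kappa$, and put $t=\sqrt{2\kappa}/a$. Let $G$ be the limit along $\sign(\btheta_T)/\sqrt{|T|}$, and $G'$ the limit along an orthogonal unit vector in $\R^T$. Stationarity gives $\E[\Psi G]=-a\sqrt{2\kappa}$. With $Q=\|G\|^2+\|G'\|^2$, the maximum entropy property of the Gaussian and \eqref{eq:ent} give $Q/2-1-\log(Q/2)\le\kappa$. Since $\|\Psi\|\le a$, it follows that
\begin{equation}\label{eq:log}
\|G+t\Psi\|^2+\|G'\|^2\le Q-2\kappa\le C\log(2+\kappa).
\end{equation}

Apply this to $T=B_j$, choosing $G'$ so that $\btheta_{B_j}$ lies in the span of the two directions. Then $E_{j-1}-E_j$ is a combination of $G+t\Psi$ and $G'$, with coefficient vector of norm $\lim\|\btheta_{B_j}\|_2$. By the ordering, this norm is at most $C2^{-j/2}\beta_{j-1}$. Hence $\|E_j\|\le C\sum_{i>j}\sqrt i\,2^{-i/2}\beta_{i-1}$. Since $\sum\beta_i<\infty$, the series $\sum_jj^{-1/2}2^{j/2}\|E_j\|$ converges. As $\sum1/j$ diverges,
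\begin{equation}\label{eq:fast}
\sqrt j\,2^{j/2}\|E_j\|\to0\quad\text{along a subsequence of }j.
\end{equation}

\smallskip\noindent{\bf Step 2.} \emph{If $b\,\ell_-<1$, then $\sigma=0$.}
When $c\,\ell_-<1$, the map $u\mapsto u+c\psi(u)$ has a Lipschitz inverse. Let $\psi_c$ be $\psi$ composed with this inverse. It is odd, nonzero, and nonnegative on $[0,\infty)$. For large $j$ we have $\Psi=\psi_{b_j}(\zeta+V_j+E_j)$. So $\bar\Psi=\psi_{b_j}(\zeta+V_j)$ satisfies $\|\Psi-\bar\Psi\|\le C\|E_j\|$.

Take $T=T_j$ in Step 1. Then $t\le C2^{j/2}$, and
\[
\tfrac12\|G\|^2-\tfrac12\|G+t\Psi\|^2=2\kappa-\kappa\|\Psi\|^2/a^2\ge\kappa.
\]
By \eqref{eq:log} and \eqref{eq:fast}, replacing $\Psi$ by $\bar\Psi$ changes the left side by an amount $\delta_j$ that tends to zero along the subsequence.

Let $\E_0$ refer to the law under which $(V_j,G)$ is centered Gaussian and independent of $\zeta$, with
\[
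\E_0V_j^2=\sigma_j^2,\qquad\E_0G^2=1,\qquad t\,\E_0[V_jG]=B-b_j.
\]
These are the inner products of the corresponding directions. By \eqref{eq:ent} and data processing, the law of $(\zeta,V_j,G)$ has relative entropy at most $\kappa$ with respect to this reference law. The Donsker--Varadhan inequality gives
\[
e^{-|\delta_j|}\le\E_0\exp\big(-tG\bar\Psi-t^2\bar\Psi^2/2\big).
\]

Suppose that $\sigma>0$, and let $p_\sigma$ be the density of $\zeta+\sigma N$ with $N\sim\normal(0,1)$ independent of $\zeta$. Integrate out the part of $G$ orthogonal to $V_j$, complete the square, and substitute $x=\zeta+V_j$. The right side becomes $\int p_{\sigma_j}(x+(B-b_j)\psi_{b_j}(x))\,{\rm d}x$. Letting $j\to\infty$,
\[
1\le\int p_\sigma\big(x+(B-b)\psi_b(x)\big)\,{\rm d}x.
\]
The density $p_\sigma$ is even and strictly decreasing on $(0,\infty)$, and the shift moves $x$ away from the origin. The integral is therefore less than one unless $B=b$.

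If $B=b$, then $\lambda\|\btheta_{T_j}\|_1\to0$ for every $j$. Deleting the entries of $\btheta_{T_j}$ of magnitude below $\lambda$ changes it by $o(1)$ in $\|\cdot\|_\star$, and leaves $o(n/L)$ entries. By \eqref{eq:ent}, $V_j$ is then Gaussian and independent of $\zeta$. Stationarity gives $\E[V_j\Psi]=0$. But as $j\to\infty$ this expectation tends to
\[
\E[\sigma N\psi_b(\zeta+\sigma N)]=-\sigma^2\int\psi_b(x)\,p_\sigma'(x)\,{\rm d}x>0.
\]
This contradiction shows that $\sigma=0$. A point with at most $Kn/L$ nonzero entries has $b=0$, so part $(a)$ follows.

\smallskip\noindent{\bf Step 3.} \emph{Proof of $(b)$.}
Let $a>\tau_*$, and suppose that $b>0$. Then $\|\Psi\|=a$. Testing stationarity against $\btheta-\btheta_0$ and using $\psi(u)^2\le\ell_+u\psi(u)$, we get
\[
a^2B=-\E[(W-\zeta)\Psi]\le-a^2/\ell_++a\|\zeta\|.
\]
Thus $b\le\|\zeta\|/a-1/\ell_+<1/\ell_-$. By Step 2, $\sigma=0$. So all the $V_j$ vanish and $\Psi=\psi_b(\zeta)$.

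We claim that $\|\psi_b(\zeta)\|\le\|\psi(\zeta)\|$. The noise is a mixture of uniform laws on intervals $[-x,x]$, so it suffices to treat one of them. Write $x=u+b\psi(u)$. Since $\psi'\ge-1/b$,
\[
\int_0^x\psi_b^2=\int_0^u\psi^2+\frac{b\,\psi(u)^3}{3}\le\int_0^x\psi^2.
\]
The claim gives $a\le\tau_*$, a contradiction. Hence $b=0$, and Step 2 gives $\sigma=0$. So $W=\zeta$ and $\tp(\btheta)\to\tp_*$. By Theorem \ref{thm:limit}.$(b)$, $\cT(a)=\{\tp_*\}$.\qed

\subsection{Proof of Theorem \ref{thm:out}: Gross outliers}

For $M>t_0$ we have $\nabla R(\btheta_0)=0$ and $\nabla^2R(\btheta_0)=(1-\alpha)(\E_{P_0}\psi')\,{\rm I}$. So Assumption \ref{ass:pop} holds, with a constant $c_0$ that does not depend on $P_1$.

\smallskip\noindent{\bf Part $(a)$.}
Constants in this part do not depend on $P_1$. Let $\btheta$ be $o(1)$-stationary, and put $\bpsi=\bpsi(\btheta)$, $\bu=\bX(\btheta-\btheta_0)$ and $B=\lambda\|\btheta_{S^c}\|_1/a^2$. By \eqref{eq:tail} and Lemma \ref{lem:gauss}.$(a)$,
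\[
\|\bu+B\bpsi\|_n^2\le C(1+B),\qquad B^2(a^2-\|\bpsi\|_n^2)\le C(1+B).
\]
The entry $\psi_i$ has the sign of $\zeta_i+u_i$, so $B|\psi_i|\le|\zeta_i|+|u_i+B\psi_i|$. The inliers therefore contribute at most $C(1+B)/B^2$ to $\|\bpsi\|_n^2$. The outliers contribute at most $\alpha\|\psi\|_\infty^2+o(1)$. Thus
\[
a^2\le\alpha\|\psi\|_\infty^2+C(1+B)/B^2+o(1),
\]
which forces $B\le C$ and $\|\bu\|_n\le C$.

An outlier with $\psi_i\ne0$ has $|u_i|\ge M-t_0$. The outlier part of $\bpsi$ thus has norm $O(1/M)$. So $\btheta$ is $O(1/M)$-stationary for the problem formed from the inliers alone. That problem has $(1-\alpha+o(1))n$ observations and penalty $\lambda/(1-\alpha+o(1))$. Its parameter is $a/\sqrt{1-\alpha}$, which exceeds $(\E_{P_0}\psi^2)^{1/2}$. By Theorem \ref{thm:uni}.$(b)$ its landscape is trivial. Hence $\|\btheta-\btheta_*\|_\star\le C/M+o(1)$.

For the full problem, the radius $\varrho_1$ of the seed $\btheta_*$ does not depend on $P_1$. For large $M$, Lemma \ref{lem:trap} gives $\tp(\btheta)\to\tp_*$. So $\cT(a)=\{\tp_*\}$, and Theorem \ref{thm:threshold}.$(a)$ applies.

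\smallskip\noindent{\bf Part $(b)$.}
We construct a contamination with $\Sigma(a)\ge1$. Since $\log2<1$, Theorem \ref{thm:count}.$(b)$ then gives the claim. From now on $\zeta$ has the contaminated law.

\smallskip\noindent{\bf Step 1.} \emph{Choose the outliers.}
The score increases on $[0,t_1]$, where $t_1=t_0/\sqrt5$, and has its maximum at $t_1$. Write $\alpha=\alpha_1+\alpha_2$ with $0<\alpha_2\|\psi\|_\infty^2<a^2$. Choose a compact interval $I\subset(0,t_1)$ such that $\alpha_1\psi(z)^2+\alpha_2\|\psi\|_\infty^2-a^2$ is negative at its left endpoint and positive at its right endpoint.

Let $B$ be large, and let $z_2$ be the first positive root of $1+B\psi'(z)=0$. Then $z_2\to t_1$ as $B\to\infty$. For $z_1\in I$, let $P_1$ put mass $\alpha_j/(2\alpha)$ at each of the points $\pm(z_j+B\psi(z_j))$, $j=1,2$. For large $B$ this is an $M$-contamination for every $z_1\in I$.

Define a solution $z=z(\zeta)$ of $z+B\psi(z)=\zeta$ as follows. On the four atoms take $\pm z_j$. For inliers with $|\zeta|\le t_0$ take the solution in $[-t_1,t_1]$, which is $O(1/B)$. For the other inliers take $z=\zeta$. As $B\to\infty$, uniformly in $z_1\in I$,
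\begin{gather*}
\E\psi(z)^2\to\alpha_1\psi(z_1)^2+\alpha_2\|\psi\|_\infty^2,\\
\E\psi'(z)\ge\alpha_1\psi'(z_1)-o(1),\qquad\E[\psi(z)^2\psi'(z)]\ge\alpha_1\psi(z_1)^2\psi'(z_1)-o(1).
\end{gather*}
Fix $B$ so large that the last two expectations are positive on $I$, and that $\E\psi(z)^2-a^2$ changes sign between the endpoints of $I$.

\smallskip\noindent{\bf Step 2.} \emph{Choose the law of $G$.}
Let $c=1/(1+B\psi'(z))\in[1/(1+B),1]$, except on the atoms with $z=\pm z_2$. There let $c$ be a constant so large that $\E\log c\ge3$ for all $z_1\in I$. For $\sigma>0$, put $t=B/\sigma$ and
\[
G=-t\psi(z)+cN,
\]
with $N\sim\normal(0,1)$ independent of everything else. Take $\bw=\bw_0$ and $\bh=0$. Then $\zeta+\sigma G=z+\sigma cN$, and so $\Psi=\psi(z+\sigma cN)$.

The pair $(\zeta,G)$ is independent of $\bZ$, so $\E[\Psi\bZ]=0$. As $\sigma\to0$ we have $\E\Psi'\to\E\psi'(z)$ and $t^{-2}\E[\Psi'G^2]\to\E[\psi(z)^2\psi'(z)]$. Hence \eqref{eq:second} holds for small $\sigma$, as does $\|\bw\|_2^2+\sigma^2<r^2$.

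\smallskip\noindent{\bf Step 3.} \emph{Conclusion.}
The relative entropy of this law is $H=\frac12\|G\|^2-\frac12-\E\log c$. Therefore
\[
-t\,\E[\Psi G]-\tfrac12t^2\|\Psi\|^2-H=\E\log c+\tfrac12-\tfrac12\|G+t\Psi\|^2.
\]
As $\sigma\to0$, the variable $G+t\Psi$ converges in $L^2$ to $c(1+B\psi'(z))N$, uniformly in $z_1\in I$. This limit equals $0$ when $z=\pm z_2$ and $N$ otherwise. Fix $\sigma$ so small that the right side above is at least $2$ on $I$, and that $\|\Psi\|-a$ still changes sign between the endpoints. Then $\E[\Psi G]<0$. Maximizing the quadratic in $t$ gives
\[
\frac{(\E[\Psi G])^2}{2\|\Psi\|^2}-H\ge2\qquad\text{for all }z_1\in I.
\]
All these quantities are continuous in $z_1$. Choose $z_1$ slightly to the left of the first point of $I$ at which $\|\Psi\|=a$. Then $\|\Psi\|<a$ and $(\E[\Psi G])^2/(2a^2)-H\ge1$. So \eqref{eq:first} holds and $\Sigma(a)\ge1$.\qed

\end{document}
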